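# Incentive Design for Hidden Temporal Logic Objectives: An Exact Algorithm and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal pays an agent, who plans $N$ stages at a time in a Markov decision process (MDP), to satisfy a formula that the agent is never shown. Savas et al. gave an $\epsilon$-optimal design for reachability, and sufficient conditions for the existence of a design for co-safe formulae. We solve the problem for every linear temporal logic formula, every MDP and every horizon. Given a deterministic automaton for the formula, we compute the highest attainable satisfaction probability, its exact cost, and an $\epsilon$-optimal design in time $|\mathcal A|^{\kappa}\cdot\mathrm{poly}$. Here $\mathcal A$ is the action set, and $\kappa$ counts the state-stage pairs at which the automaton state is ambiguous. For absorbing targets, for deterministic MDPs, and for all MDPs when $N\le2$, the algorithm is polynomial and hiding the formula is free. We prove matching limits, all of which hold for reachability. The problem is NP-hard at $N=3$, the base $|\mathcal A|$ is optimal under the strong exponential time hypothesis, and without feedback no algorithm can approximate the optimal cost.

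## I. Introduction

Suppose that a platform wants a courier to visit several locations in a given order. The courier plans one day at a time, so each morning the platform posts bonuses for that day. If a day is unpredictable, the courier may reach a junction at noon either with or without having made the first visit. The platform would like different turns in the two cases, but its bonuses cannot tell them apart unless it discloses the task. We ask what the platform can achieve without disclosure, and at what cost.

Savas, Gupta, Ornik, Ratliff and Topcu [1] formalized this setting with a Markov decision process (MDP) and an agent with decision horizon $N$. Their main result is a polynomial-time $\epsilon$-optimal design for reachability. For syntactically co-safe linear temporal logic (scLTL), they showed that hiding the objective can be impossible when $N=3$. They also gave a sufficient condition for hiding, and showed that hiding is possible in deterministic MDPs and when $N=1$. Their results do not decide whether a given objective can be hidden, or find the best hidden design in general.

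We make three contributions. First, we give an exact algorithm for all LTL objectives, all MDPs and all horizons (Theorem 1). It is exponential only in a parameter $\kappa$ that measures ambiguity. This parameter vanishes for absorbing targets, for deterministic MDPs, and whenever $N\le2$. For deterministic MDPs, the running time is moreover polynomial in $\log N$. Second, we show that neither the threshold $N\le 2$ nor the dependence on $\kappa$ can be improved under standard hypotheses (Proposition 3 and Theorem 2). Third, we treat incentive sequences that are fixed in advance. For these, feasibility is PSPACE-complete for scLTL, and the optimal cost is uncomputable (Theorem 3).

The reachability result of [1] needs one qualification. Its linear program stops charging the principal when the target is entered, although posted offers remain valid until the agent plans again. This is harmless if the target set cannot be left. Without that assumption, Proposition 3 shows that the problem is NP-hard.

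**Related work.** The sequel [2] proves hardness results for reachability when the agent's reward is unknown. Budgeted incentives are studied in [3], [4], and contracts for unobserved actions in [5]. Here the reward is known, actions are observed, and there is no budget. The difficulty comes from the memory that the objective requires.

That difficulty resembles partial observation, where optimizing time-dependent memoryless policies is NP-complete [6]; see also [7]. We use several existing ideas. Treating a whole planning period as one action appears in [8], and branching on decisions that a fully observed relaxation makes inconsistently appears in [9]. Our long-run analysis adapts end-component and shortest-path arguments [10], [11] to exponentially many actions. The payment rule in Lemma 1(b) is the cost of control of [1].

## II. Preliminaries

All numerical data are rational. We abbreviate "almost surely" to a.s.

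### A. Markov decision processes

**Definition 1.** An *MDP* $\mathcal M$ has a finite state set $S$, an initial state $s_0$, nonempty sets $\mathcal A(s)\subseteq\mathcal A$ of actions, transition probabilities $\mathcal P_{s,a,s'}$, labels $\mathcal L(s)\subseteq\mathcal{AP}$, and rewards $\mathcal R(s,a)$.

**Definition 2.** An *$N$-stage policy* assigns a distribution on $\mathcal A(s)$ to each state $s$ and stage $n\le N$. A *plan* $\sigma=(\sigma_1,\dots,\sigma_N)$ is a deterministic $N$-stage policy.

Every $N$-stage policy is a mixture of plans, since one can draw the action for each pair $(s,n)$ independently in advance. This also holds for $N=\infty$.

### B. Linear temporal logic

We represent an LTL formula $\varphi$ by a deterministic Rabin automaton with states $\mathcal Q$, initial state $q_0$, transition function $\delta$, and pairs $(E_i,F_i)$ of subsets of $\mathcal Q$ [10]. A run is accepted if, for some $i$, it visits $E_i$ finitely often and $F_i$ infinitely often. For scLTL we use the usual finite automaton, with a single pair $(\emptyset,F)$ and $F$ absorbing. Running times refer to the size of the automaton.

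A *product state* $(s,q)$ records the MDP state and the automaton state after reading its label. The initial product state is $x_0=(s_0,\delta(q_0,\mathcal L(s_0)))$. Let $p^{\max}$ be the maximum probability of $\varphi$ over all history-dependent policies.

## III. Problem Statement

Time is divided into *blocks* of $N$ stages, numbered $k=0,1,\dots$. At the start of a block, the principal posts a *table* $\gamma=(\gamma_1,\dots,\gamma_N)$ with $\gamma_n:S\times\mathcal A\to\mathbb R_{\ge0}$. The agent then follows an $N$-stage policy that maximizes
$$\mathbb E\Big[\sum_{n=1}^N\big(\mathcal R(S_n,A_n)+\gamma_n(S_n,A_n)\big)\Big].$$
We keep the assumptions of [1]:

1. The principal knows $\mathcal M$, including $\mathcal R$.
2. The principal knows $N$.
3. A posted incentive is paid exactly when its action is taken.

A *design* chooses each table as a function of the path so far. Such feedback is used in [1], both to switch incentives off and to handle $N=1$. Section VI-C considers designs without it. Tables mention only MDP states, and in this sense the objective is *hidden*. It is *shared* if tables and policies may depend on product states.

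An *outcome* is a design together with a choice of an optimal agent policy after each history. Its *cost* is the expected total payment. Define
$$p^\star=\sup_{\text{outcomes}}\Pr(\varphi),\qquad C^\star=\inf\{\text{cost of an outcome with }\Pr(\varphi)=p^\star\}.$$
A design is *$\epsilon$-optimal* if every one of its outcomes has probability $p^\star$ and cost at most $C^\star+\epsilon$. Thus the benchmark allows favorable tie-breaking, but the design must work under any tie-breaking. The requirement in [1] that $\varphi$ hold with maximum probability is the condition $p^\star=p^{\max}$.

## IV. The Design of Hidden Incentives

### A. The cost of a plan

Set $\overline V_{N+1}=0$ and
$$\overline Q_n(s,a)=\mathcal R(s,a)+\sum_{s'}\mathcal P_{s,a,s'}\overline V_{n+1}(s'),\qquad \overline V_n(s)=\max_{a\in\mathcal A(s)}\overline Q_n(s,a).$$
Let $\phi_n(s,a)=\overline V_n(s)-\overline Q_n(s,a)\ge0$. For an $N$-stage policy $\pi$, telescoping gives
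$$c(s,\pi):=\overline V_1(s)-\mathbb E^\pi_s\sum_{n=1}^N\mathcal R(S_n,A_n)=\mathbb E^\pi_s\sum_{n=1}^N\phi_n(S_n,A_n).\tag{1}$$
A plan that always maximizes $\overline Q_n$ has $c=0$. We fix one and call it the *default plan*.

**Lemma 1.** (a) If $\pi$ is optimal from $s$ under some table, the expected payment in the block is at least $c(s,\pi)$.

(b) Given a plan $\sigma$ and $\eta>0$, let $\gamma_n(s,a)=\phi_n(s,a)+\eta$ if $a=\sigma_n(s)$, and $\gamma_n(s,a)=0$ otherwise. Then every optimal policy follows $\sigma$ a.s., and the expected payment is $c(s,\sigma)+N\eta$.

**Proof:** The default plan earns the agent at least $\overline V_1(s)$ under any table, which gives (a). In (b), by (1), a policy earns $\overline V_1(s)+\mathbb E\sum_n(\gamma_n-\phi_n)(S_n,A_n)$. Each summand equals $\eta$ if $A_n=\sigma_n(S_n)$ and is at most $0$ otherwise. $\Box$

**Definition 3.** The states of the *block MDP* form the set $\mathcal X$ of product states that can occur at the start of a block. Its actions are the plans. Playing $\sigma$ at $x=(s,q)$ costs $c(x,\sigma):=c(s,\sigma)$ and generates a block $Y_1=x,A_1,\dots,A_N,Y_{N+1}$. This block *visits* $Y_1,\dots,Y_N$ and *ends* in $Y_{N+1}$. We write $K_{x,\sigma}h=\mathbb E^\sigma_x\,h(Y_{N+1})$.

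A *strategy* chooses a plan $\sigma^k$ at the initial state $X_k$ of each block, possibly using the history and randomization. Its cost is $\mathbb E\sum_kc(X_k,\sigma^k)$. A *stationary* strategy is a map from $\mathcal X$ to plans.

Lemma 1 reduces the design problem to the block MDP. By part (a) and the mixture property, every outcome has the same path distribution as a strategy of no greater cost. Conversely, any stationary strategy can be *implemented* by using part (b) in block $k$ with
$$\eta_k=\frac{\epsilon}{N(k+1)(k+2)}.\tag{2}$$
Every outcome of this design has the path distribution of the strategy and costs exactly $\epsilon$ more.

### B. Ambiguity and the main result

The block MDP can have $|\mathcal A|^{|S|N}$ actions. However, only some of the decisions in a plan need to be enumerated.

**Definition 4.** A pair $(s,n)$ with $n\le N$ is *ambiguous* for $x\in\mathcal X$ if there are a plan and states $q\ne q'$ such that, under this plan from $x$, both $Y_n=(s,q)$ and $Y_n=(s,q')$ have positive probability. The *ambiguity* $\kappa$ is the maximum over $x\in\mathcal X$ of the number of ambiguous pairs.

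Two paths from $x$ are consistent with one plan exactly when they take the same action whenever they occupy the same MDP state at the same stage. Hence a search over pairs of product states finds all ambiguous pairs in polynomial time.

For fixed $x$, call a function of $\sigma$ *additive* if it has the form
$$\text{constant}+\mathbb E_x^\sigma\Big[\sum_{n=1}^Ng(Y_n,A_n)+h(Y_{N+1})\Big].$$
Examples are $c(x,\sigma)$, $K_{x,\sigma}h$, and the expected number of visits to a set. A *query* asks for a plan that lexicographically minimizes a given list of additive functions.

**Lemma 2.** A query can be answered in time $|\mathcal A|^\kappa$ times a polynomial in $N$ and the size of the data.

**Proof:** Enumerate the assignments $\alpha$ of available actions to the ambiguous pairs for $x$. For each $\alpha$, consider the deterministic policies $\tau_n(s,q)$ on product states that satisfy $\tau_n(s,q)=\alpha(s,n)$ at every ambiguous pair. Backward induction finds the best such policy, because the lexicographic order is preserved by addition and nonnegative scaling. Every plan is such a policy for some $\alpha$.

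It remains to convert such a policy $\tau$ into a plan with the same block distribution. Suppose that $\sigma_1,\dots,\sigma_{n-1}$ generate the same distribution of $(Y_1,A_1,\dots,Y_n)$ as $\tau$. If $(s,n)$ is ambiguous, set $\sigma_n(s)=\alpha(s,n)$. Otherwise, since this distribution is generated by a plan, at most one $q$ has $\Pr(Y_n=(s,q))>0$. Set $\sigma_n(s)=\tau_n(s,q)$, or choose arbitrarily if there is no such $q$. The two distributions now agree for one more stage. $\Box$

**Theorem 1.** For every MDP, LTL objective, horizon $N$ and $\epsilon>0$, there is an $\epsilon$-optimal design that implements a stationary strategy. This design and the exact values of $p^\star$ and $C^\star\in[0,\infty]$ can be computed in time $|\mathcal A|^\kappa$ times a polynomial in $N$ and the encoding lengths of $\mathcal M$, the automaton and $\epsilon$. For scLTL objectives, $C^\star$ is finite.

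We prove the theorem in Section V.

**Corollary 1.** If $\kappa=0$, the algorithm is polynomial, $p^\star=p^{\max}$, and $C^\star$ equals the optimal cost with a shared objective. This applies in each of the following cases:

1. $N\le2$.
2. All transitions are deterministic.
3. The MDP state determines the automaton state, as for $\lozenge p$ when the set of states labeled $p$ cannot be left.

**Proof:** In case 1, $Y_1=(s,q)$ is given, and the automaton state at stage 2 is $\delta(q,\mathcal L(S_2))$. In case 2, a plan generates a single path. Case 3 is immediate. So $\kappa=0$ in all three cases.

If $\kappa=0$, the proof of Lemma 2 converts every deterministic $N$-stage policy on product states into a plan. The hidden and shared block MDPs therefore offer the same block distributions and costs.

For $N=1$, the strategies are all the history-dependent policies. Theorem 1 thus gives a stationary deterministic policy on product states that attains $p^{\max}$. This policy is available in the shared problem for every $N$. $\Box$

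If each state has at most $b$ successors, then $\kappa\le\sum_{n=3}^Nb^{n-1}$. The algorithm is therefore also polynomial on stochastic grid worlds for each fixed horizon.

**Example 1.** In [1, Example 2], action $a_1$ leads from $s_0$ to $s_0,s_1,s_2$ with probabilities $0.2,0.4,0.4$, and $a_2$ leads to $s_3$. State $s_2$ returns to $s_0$, while $s_1$ and $s_3$ are absorbing. The only nonzero reward is $\mathcal R(s_0,a_1)=1$, and $N=3$. The objective is to visit $s_2$ and then $s_3$, so $p^{\max}=0.5$.

Only $(s_0,3)$ is ambiguous. Playing $a_1,a_1,a_2$ at $s_0$ in the first block yields probability $0.4+0.08$, and every other choice yields at most $0.4$. Hence $p^\star=0.48$, slightly above the bound $0.46$ quoted in [1]. The principal pays $\phi_3(s_0,a_2)=1$ with probability $0.44$. In the next block it pays $\phi_1(s_0,a_2)=1.64$ with probability $0.08$. Thus $C^\star=0.5712$. $\triangleleft$

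## V. Computation of an Optimal Design

We solve the block MDP with polynomially many queries.

### A. Construction of the target sets

Fix a nonnegative additive function for each $x$, and call the plans on which it vanishes *permitted* at $x$. Fix also a *goal* for a block, which is either to visit a given set or to end in a given set.

Call $W\subseteq\mathcal X$ *sustainable* if, from every $x\in W$, a goal block can eventually be produced with positive probability using only permitted plans that end in $W$ a.s.

**Lemma 3.** The largest sustainable set $W$ can be found with $O(|\mathcal X|^3)$ queries. The same computation gives a stationary strategy on $W$ that uses permitted plans, stays in $W$, and a.s. produces infinitely many goal blocks.

**Proof:** Start with $W=\mathcal X$, and grow a set $U$ from $\emptyset$. Add $x\in W$ to $U$ if some permitted plan ends in $W$ a.s. and, with positive probability, meets the goal or ends in $U$. Record this plan at $x$. When $U$ stops growing, stop if $U=W$. Otherwise replace $W$ by $U$ and repeat.

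No state of a sustainable set is ever removed, and the final $W$ is sustainable. Under the plans recorded in the last pass, a goal block has positive probability within $|\mathcal X|$ blocks from every state of $W$. Hence infinitely many occur a.s.

Each test is one query. Its first function is the one defining permitted plans, plus the probability of ending outside $W$. Its second is minus the sum of the expected goal count and the probability of ending in $U$. The test succeeds exactly when the minimum has first coordinate zero and second coordinate negative. $\Box$

For each Rabin pair, permit the plans that a.s. avoid $E_i$, and take visiting $F_i$ as the goal. Let $W_i$ be the largest sustainable set. Define $W_i^0$ in the same way, with the additional requirement $c(x,\sigma)=0$. Put
$$T=\bigcup_iW_i,\qquad T^0=\bigcup_iW_i^0\subseteq T.$$
At $x\in T$, let $\rho(x)$ be the plan recorded for the least $i$ with $x\in W_i$. This index never increases under $\rho$, so it is constant on each recurrent class. Thus $\rho$ stays in $T$ and its runs are a.s. accepted. The same construction gives $\rho^0$ on $T^0$, which also has zero cost.

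**Lemma 4.** Under any strategy, the following hold a.s. If the run is accepted, then $X_k\in T$ for all large $k$. If in addition $\sum_kc(X_k,\sigma^k)<\infty$, then $X_k\in T^0$ for all large $k$.

**Proof:** By the conditional Borel–Cantelli lemma, a.s. each pair $(x,\sigma)$ that is used infinitely often generates each of its possible blocks infinitely often. Fix such a run, accepted through $(E_i,F_i)$, and let $W$ be the set of states that start infinitely many blocks.

Every pair used infinitely often must a.s. avoid $E_i$ and end in $W$. Eventually only these pairs are used, and the run itself leads from each state of $W$ to $F_i$. So $W$ is sustainable, and $W\subseteq W_i$. If the total cost is finite, these pairs have zero cost, and $W\subseteq W_i^0$. $\Box$

### B. The maximum satisfaction probability

Let $v(x)$ be the maximum probability of reaching $T$ from $x$ in the block MDP. By the standard theory of reachability [10, Ch. 10], this maximum is attained, and $v$ is the unique optimal solution of
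$$\min\sum_xv(x)\quad\text{s.t.}\quad v\ge0,\quad v=1\text{ on }T,\quad v(x)\ge K_{x,\sigma}v\ \text{ for all }x,\sigma.\tag{3}$$
Call $\sigma$ *conserving* at $x$ if $v(x)=K_{x,\sigma}v$. Let $O=\{x:v(x)=0\}$ and $G=T^0\cup O$. No plan leaves $O$.

**Proposition 1.** The maximum probability of $\varphi$ over strategies is $v(x_0)$. A strategy that attains it a.s. uses only conserving plans and reaches $T\cup O$. If its cost is finite, or if $\varphi$ is an scLTL formula, it a.s. reaches $G$.

**Proof:** Let $M_k$ be the conditional probability of $\varphi$ given the history at the start of block $k$. Since $v(X_k)$ is a bounded supermartingale and $v=1$ on $T$, Lemma 4 gives $M_k\le v(X_k)$. Hence
$$\Pr(\varphi)=\mathbb EM_k\le\mathbb E\,v(X_k)\le v(x_0).$$
Reaching $T$ optimally and then following $\rho$ attains this bound.

For any strategy that attains it, equality holds for all $k$. Its plans are therefore conserving, and $M_k=v(X_k)$ a.s. By Lévy's zero–one law, $v(X_k)\to0$ on almost every rejected run. As $\mathcal X$ is finite, these runs enter $O$. By Lemma 4, accepted runs a.s. enter $T$, and enter $T^0$ if the cost is finite. For scLTL, accepted runs eventually have their automaton state in $F$, and all such states of $\mathcal X$ lie in $T^0$ because of the default plan. $\Box$

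### C. Synthesis of a minimum-cost strategy

Apply Lemma 3 with the conserving plans permitted and with ending in $G$ as the goal. Let $D$ be the resulting set. Each state of $G$ has a conserving plan that ends in $G$ a.s., so $G\subseteq D$. Call a plan *admissible* at $x\in D\setminus G$ if it is conserving and ends in $D$ a.s.

Suppose that a strategy uses conserving plans and a.s. reaches $G$. Then $G$, together with the states at which the strategy can start a block before reaching $G$, is sustainable. Consequently,
$$x_0\in D,\text{ and the strategy uses admissible plans until it reaches }G.\tag{4}$$

Consider the following linear program in the variables $u(x)$, $x\in D$:
$$\begin{aligned}\max\ &\sum_{x\in D}u(x)\\ \text{s.t. }&u=0\text{ on }G,\\ &u(x)\le c(x,\sigma)+K_{x,\sigma}u\quad\text{for }x\in D\setminus G\text{ and admissible }\sigma.\end{aligned}\tag{5}$$

**Proposition 2.** We have $p^\star=v(x_0)$. If $x_0\notin D$, then $C^\star=\infty$. Otherwise (5) has an optimal solution $u$, and $C^\star=u(x_0)$. In both cases a stationary strategy has probability $p^\star$ and cost $C^\star$.

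**Proof:** Suppose first that $x_0\notin D$. By Proposition 1 and (4), no strategy of finite cost attains $v(x_0)$. Repeat the construction of $D$ with $T\cup O$ in place of $G$. By Proposition 1 and the argument for (4), the new set contains $x_0$. Use the strategy of Lemma 3 outside $T\cup O$, use $\rho$ on $T$, and use the default plan elsewhere. This stationary strategy is conserving and a.s. reaches $T\cup O$, so it reaches $T$ with probability $v(x_0)$.

Now let $x_0\in D$. Take any strategy from $x\in D$ that uses admissible plans until it reaches $G$, at an a.s. finite block index $t$. For feasible $u$, summing the constraints gives
$$u(x)\le\mathbb E\Big[\sum_{k<t\wedge m}c(X_k,\sigma^k)+u(X_{t\wedge m})\Big]\xrightarrow[m\to\infty]{}\mathbb E\sum_{k<t}c(X_k,\sigma^k).\tag{6}$$
The right side is finite for the strategy of Lemma 3, so (5) is bounded. Since $u=0$ is feasible, an optimal $u$ exists. By Proposition 1, (4) and (6), every strategy that attains $v(x_0)$ costs at least $u(x_0)$.

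Call an admissible plan *tight* if its constraint is an equality at $u$. Starting from $U=G$, add to $U$ any state that has a tight plan ending in $U$ with positive probability, and record that plan.

This process exhausts $D$. Otherwise, all tight plans at states of $D\setminus U$ would end in $D\setminus U$ a.s. Raise $u$ by a small constant on that set. At its states, tight constraints stay tight and the finitely many slack constraints stay satisfied. At other states, only right sides can increase. This contradicts optimality.

Use the recorded plans on $D\setminus G$, use $\rho^0$ on $T^0$, and use the default plan elsewhere. This stationary strategy reaches $G$ a.s. and makes (6) an equality, so it costs $u(x_0)$. It is conserving, so it reaches $T^0$ with probability $v(x_0)$.

In both cases, Section IV-A transfers these conclusions from strategies to outcomes. $\Box$

**Proof of Theorem 1:** Implementing the strategy of Proposition 2 with the margins (2) gives an $\epsilon$-optimal design. For scLTL, Proposition 1 and (4) give $x_0\in D$, so $C^\star$ is finite.

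For the running time, we use the following result [12, Ch. 6]. A rational linear program can be solved exactly in time, and with a number of calls to a separation oracle, polynomial in its dimension and in the encoding lengths of its objective and of a single constraint.

Programs (3) and (5) have at most $|\mathcal X|$ variables. Their coefficients have polynomial length, with common denominator $\Delta^N$, where $\Delta$ is the product of the denominators in $\mathcal M$. To separate (3), minimize $-K_{x,\sigma}v$ for each $x$. To separate (5), extend $u$ by zero outside $D$ and, for each $x\in D\setminus G$, lexicographically minimize
$$\big(v(x)-K_{x,\sigma}v,\ \ K_{x,\sigma}\mathbf 1_{\mathcal X\setminus D},\ \ c(x,\sigma)+K_{x,\sigma}u\big).$$
The first two coordinates restrict the minimum to admissible plans. Appending $-K_{x,\sigma}\mathbf 1_U$ finds the tight plans used in Proposition 2. Together with Lemma 3, this amounts to polynomially many queries of polynomial size, and Lemma 2 completes the proof. $\Box$

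**Corollary 2.** For deterministic MDPs, the values $p^\star$ and $C^\star$, and any requested entry of an $\epsilon$-optimal design, can be computed in polynomial time even when $N$ is given in binary.

**Proof:** A query now asks for a lexicographically lightest walk of length $N$ in the product graph, with weights independent of the stage. Repeated min-plus squaring solves this with $O(\log N)$ matrix products. The minimizing intermediate states determine any requested step of the walk, and off the walk we use a fixed action at each state. The set $\mathcal X$ and any requested $\overline V_n$ are computed in the same way. All coefficients of (3) and (5) have length polynomial in $\log N$ and the input size. $\Box$

## VI. Limits of Incentive Design

In the constructions below, rewards are nonpositive and every state has an action of reward zero. Hence $\overline V_n=0$ and $\phi_n=-\mathcal R$, and we call $-\mathcal R(s,a)$ the cost of the action. Actions are free and states are unlabeled unless stated otherwise. The states $\top$ and $\bot$ are absorbing, and $\top$ is labeled $p$.

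### A. Three stages

**Proposition 3.** Fix $N\ge3$.

(a) For $\varphi=\lozenge p$, it is NP-hard to approximate $C^\star$ within any factor polynomial in the input size.

(b) Deciding whether $p^\star=p^{\max}$ is NP-complete. It is NP-hard already for $\varphi=\lozenge(p\wedge\lozenge p')$.

**Proof:** Satisfiability is NP-complete for formulae in which each clause has only positive or only negative literals [13, LO2]. Take such a formula of length $m$, with clauses of both kinds, and let $\xi=2^{-m}$. From $s_0$, move to a uniformly random positive clause with probability $\xi$, and otherwise to a uniformly random negative clause. Negative clauses are labeled $p$. At a clause, the agent chooses one of its variables and moves to the state of that variable. There the actions are *true* and *false*.

(a) Let *true* cost $1$ and lead to $\top$, and let *false* lead to $\bot$. Then $p^\star=1$. A plan attains this exactly when each positive clause chooses a true variable. Its cost is $\xi+(1-\xi)f$, where $f$ is the fraction of negative clauses that choose a true variable. Thus $C^\star=2^{-m}$ if the formula is satisfiable, and $C^\star\ge1/(2m)$ otherwise.

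(b) Let *true* lead with equal probabilities to $\bot$ and to an absorbing state labeled $\{p,p'\}$. Let *false* lead to an absorbing state labeled $p'$. After a positive clause, these actions succeed with probabilities $1/2$ and $0$. After a negative clause, they succeed with probabilities $1/2$ and $1$. Hence $p^\star=p^{\max}$ exactly when the formula is satisfiable. For membership in NP, guess a stationary strategy and evaluate the resulting Markov chain, which has polynomial size. $\Box$

On every instance in (a), the linear program of [1] has value $\xi+O(\epsilon)$. It omits the payments to paths that have already visited $p$.

### B. The dependence on ambiguity

The strong exponential time hypothesis (SETH) [14] states that for every $\theta<1$ there is an $r$ such that $r$-SAT with $\nu$ variables cannot be solved in time $2^{\theta\nu}\cdot\mathrm{poly}$.

**Theorem 2.** Fix an integer $d\ge2$ and $1\le\beta<d$. Under SETH, no algorithm computes $C^\star$ in time $\beta^\kappa\cdot\mathrm{poly}$ on all instances with $|\mathcal A|=d$ and $\varphi=\lozenge p$.

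**Proof:** We first group the Boolean variables, a standard step (see, e.g., [15]). Choose $\ell$ so that $g=\lfloor\ell\log_2d\rfloor$ satisfies $\theta:=\ell\log_2\beta/g<1$. Given an $r$-SAT formula, encode each group of $g$ variables by $\ell$ digits through a fixed surjection $\{0,\dots,d-1\}^\ell\to\{0,1\}^g$. This uses $n=\ell\lceil\nu/g\rceil$ digits $z_1,\dots,z_n$.

A clause depends on at most $r\ell$ digits. For each setting of these digits that falsifies it, require that some digit differ from that setting. For fixed $r$, we obtain polynomially many *constraints*, each a disjunction of literals "$z_i=j$". They are simultaneously satisfiable exactly when the formula is. By repeating literals, give each constraint $2^\lambda$ literals.

From $s_0$, the MDP moves to a uniformly random constraint. There the agent selects a literal through a binary tree of depth $\lambda$. The remaining transitions are as follows.

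- At a literal "$z_i=j$", *quit* leads to $\bot$. The action *go* costs $(d-j)^2$. It leads to $u_i$ with probability $j/d$, and otherwise to $b_i$, which is labeled $p$.
- Both $u_i$ and $b_i$ lead to $y_i$. There, action $e\in\{0,\dots,d-1\}$ costs $e^2$ and leads to $t_e$.
- At $t_e$, *quit* leads to $\bot$, while *go* costs $2d(d-e)$ and leads to $\top$.

Take $N=\lambda+4$, so that $y_i$ is occupied at the last stage of the first block. Only the pairs $(y_i,N)$ can be ambiguous, so $\kappa\le n$.

To attain probability one, the agent must take *go* at every literal it reaches, and at $t_e$ whenever $p$ has not been seen. The second block starts at $t_e$, so paths that have seen $p$ can quit there for free. If action $e$ is played at $y_i$, the expected cost of the literal "$z_i=j$" is therefore
$$(d-j)^2+e^2+\frac jd\cdot2d(d-e)=d^2+(e-j)^2.$$
Thus $C^\star=d^2$ exactly when the constraints are satisfiable. Since $\beta^n\le\beta^\ell2^{\theta\nu}$ and $\theta$ does not depend on $r$, the supposed algorithm would refute SETH. $\Box$

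### C. Incentives fixed in advance

The displayed optimization problem in [1, Section III] ranges over fixed infinite incentive sequences. Accordingly, call an outcome *open-loop* if its tables and agent policies depend only on the block index. Let $C^{\rm ol}$ be the infimum cost of open-loop outcomes with probability $p^{\max}$.

**Theorem 3.** (a) Let $\varphi=\lozenge p$ and $N=1$, and fix a rational $0<\xi<1/3$. No algorithm distinguishes MDPs with $C^{\rm ol}<2\xi$ from MDPs with $1-\xi<C^{\rm ol}\le1$.

(b) For scLTL objectives, deciding whether some open-loop outcome attains $p^{\max}$, regardless of cost, is PSPACE-complete. It is PSPACE-hard already for $\lozenge(p\wedge\lozenge p')$.

The proof is in the Appendix. Part (a) shows that Theorem 1 cannot hold without feedback, even when $\kappa=0$.

## VII. Conclusions and Future Directions

We gave an exact algorithm for inducing an arbitrary LTL objective without disclosing it. Hiding is always free and tractable for agents who plan at most two stages ahead. For longer horizons, the problem can be solved in time $|\mathcal A|^\kappa\cdot\mathrm{poly}$, and the base is optimal under SETH.

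Our algorithm still assumes that the principal knows the horizon, so the question in [1] about unknown horizons is not answered here. We also leave open the complexity for stochastic MDPs when the horizon is given in binary.

## Appendix: Proof of Theorem 3

In an open-loop outcome, the agent follows an $\infty$-stage policy, which is a mixture of deterministic ones. If the mixture attains $p^{\max}$, so does almost every component. By Lemma 1 and (2), it therefore suffices to consider deterministic $\infty$-stage policies and their expected total cost of control.

**The construction.** Take a probabilistic finite automaton with states $Z$ and alphabet $\Sigma$. Let $\mathrm{acc}(w)$ be its probability of accepting the word $w$, and let $\mathrm{val}=\sup_w\mathrm{acc}(w)$. Add an end marker $\#$.

From $s_0$, the MDP moves with probability $1-\xi$ to a state labeled $p$, and from there to the initial distribution on $Z$. Call these paths *heavy*. With probability $\xi$, it moves to an unlabeled state, and from there with equal probabilities to a *controller* or a *timer*. Call these paths *light*. The process continues in rounds of two stages.

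- At $z\in Z$, action $a\in\Sigma\cup\{\#\}$ leads to the *gate* $(z,a)$.
- At a gate $(z,a)$, the action *pay* costs $1$ and leads to $\top$. The action *pass* performs the automaton's transition from $z$ on $a$ if $a\in\Sigma$, and leads to $\bot$ if $a=\#$.
- At the controller, action $a\in\Sigma$ leads uniformly to the gates $(z,a')$ with $a'\ne a$ and to one auxiliary state that returns to the controller. Action $\#$ leads uniformly to all gates except those $(z,\#)$ with $z$ accepting.
- At the timer, *wait* returns to the timer through an auxiliary state. The action *stop* leads uniformly to the gates $(z,a)$ with $a\in\Sigma$.

**Claim.** Suppose that light paths pay a.s. under a deterministic policy. Then either heavy paths pay a.s., or there is a word $w$ such that they avoid paying with conditional probability at most $\mathrm{acc}(w)$. Conversely, for every $w$ there is a deterministic policy under which light paths pay a.s., while heavy paths reach $\bot$ with conditional probability $\mathrm{acc}(w)$ and otherwise pay.

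To prove this, call a gate *guarded* in a round if light paths occupy it with positive probability in that round. The policy depends only on the state and the stage. Hence a heavy path at a guarded gate has the same future distribution as a light path there, and it a.s. pays eventually.

The timer must first stop in some finite round $J$. Let the controller play $w_1,w_2,\dots$, and let $m+1$ be the first round in which it plays $\#$, with $m=\infty$ if there is none. In each round $j\le m$, all gates other than $(\cdot,w_j)$ are guarded. In particular, every exit to $\bot$ is guarded.

If $J\le m$, all gates are guarded in round $J$, so heavy paths pay a.s. Otherwise $w=w_1\cdots w_m$ is finite. Up to a null set, a heavy path that never pays must follow $w$ and be in an accepting state in round $m+1$. This has probability at most $\mathrm{acc}(w)$.

For the converse, let the controller and all states of $Z$ play the letters of $w\#$ in order, and stop the timer in round $|w|+1$. In each round, pay exactly at the gates entered from the controller or the timer. This proves the claim.

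**Part (a).** Here $p^{\max}=1$, and a policy attains it exactly when light paths pay a.s. Each path pays at most once. The claim therefore gives
$$C^{\rm ol}=\xi+(1-\xi)(1-\mathrm{val}).$$
For every fixed $0<\xi<1/2$, no algorithm distinguishes automata with $\mathrm{val}>1-\xi$ from automata with $\mathrm{val}\le\xi$ [16]. These cases give $C^{\rm ol}<2\xi$ and $1-\xi<C^{\rm ol}\le1$, respectively.

**Part (b), hardness.** It is PSPACE-hard to decide whether given deterministic finite automata accept a common word [17]. Apply the construction with $\xi=1/4$ to their disjoint union, started uniformly at their initial states. Label $\bot$ with $p'$. Let *pay* lead with equal probabilities to two absorbing states, one labeled $\{p,p'\}$ and one unlabeled.

The value $p^{\max}$ is attained exactly when light paths pay a.s. and heavy paths reach $\bot$ a.s. By the claim, an open-loop outcome achieves this exactly when some word has $\mathrm{acc}(w)=1$.

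**Part (b), membership.** We use a lasso argument on supports, as is done for probabilistic automata in [18]. Define $v$ and conserving actions as in Section V with $N=1$. Call a product state *open* if it is not accepting and $v>0$ there. No other state leads to an open state. By the martingale argument of Proposition 1, a policy attains $p^{\max}$ exactly when it a.s. takes conserving actions and the probability of being in an open state tends to zero.

Let $U_t$ be the set of open states occupied with positive probability at stage $t$. For a policy that attains $p^{\max}$, some set recurs infinitely often. Hence there are $t<t'$ with $U_t=U_{t'}$ such that every state of $U_t$ leaves the open states with positive probability between $t$ and $t'$. Conversely, given a conserving prefix with this property, repeating the segment from $t$ to $t'$ forever makes the open probability decay geometrically, and so attains $p^{\max}$.

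Such a prefix can be guessed one stage at a time. It suffices to store $U_t$, the current support, and, for each state of $U_t$, its current set of successors and whether one of them has left the open states. This takes polynomial space, and Savitch's theorem gives membership in PSPACE. $\Box$
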